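# ONE GAUSSIAN INTEGRAL: A SHORTER PROOF OF THE CALIBO REGRET GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CaliBO adds a clipped correction, derived from large language model (LLM) advice, to the Gaussian process (GP) mean in Bayesian optimization. Its regret guarantee has two parts. Theorem 3 of that paper bounds regret by the GP-LCB term plus twice the sum of the clipping budgets, and Corollary 10 shows that this sum is sublinear when the advice is uninformative. This note proves both using one lemma in place of four. The lemma rests on an exact Gaussian integral and the inequality $1+x\le e^x$, and needs no power series, quadratic variation or case analysis. Every constant is matched or improved. The same lemma shows that the final regret rate holds without assuming that the advice is uninformative. The substantive simplification is in the second part. For Theorem 3 in isolation, the proof condenses the classical GP-UCB argument and is not simpler in its ideas.

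## 1 INTRODUCTION

Bayesian optimization selects expensive evaluations with a surrogate model, and the lower confidence bound rule GP-LCB does so with a regret guarantee (Srinivas et al., 2010). CaliBO (Anonymous, 2027) lets an LLM shift the surrogate mean by at most a budget computed from past prediction errors. Its authors show that the shift costs at most twice the budget per round. They then bound the budgets under a *zero-usefulness null*, which says that the advice reveals nothing beyond the observed data.

Most of their work goes into the second step. They center the squared residuals, expand a logarithmic moment generating function in a series, control a quadratic variation, and tune a parameter over a restricted range. The null is needed at the outset, to give the residuals mean zero. This raises a question: *how little must be known about the residuals to bound the budgets?*

It is enough that they are conditionally Gaussian with bounded variance and controlled second moments. If $r$ is Gaussian with any mean and with variance at most $u$, then for every $\eta>0$,

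$$\mathbb E\exp\frac{r^2}{2(\eta+u)}\;\le\;\exp\frac{\mathbb E[r^2]}{2\eta}. \tag{1}$$

Table 1 shows what this inequality removes.

Table 1: The two proofs of the CaliBO guarantee.

| Step | Anonymous (2027) | This note |
|---|---|---|
| Supporting lemmas | Four (2, 7, 8 and 9) | One |
| Information-gain identity | Cited | Derived |
| Exponential moment | Power series | $1+x\le e^x$ |
| Quadratic variation | Tracked and bounded | Not needed |
| Tuning parameter | Restricted, two cases | Unrestricted, one value |
| Null needed for the regret rate | Yes | No |

The note makes two contributions.

- **A shorter proof at full strength.** Theorem 3 and Corollary 10 of the CaliBO paper, including the explicit finite-horizon form, are proved without using any of its lemmas.
- **One assumption fewer.** Applying the same lemma conditionally on the objective gives the same order of regret for any advisor, under the remaining assumptions.

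## 2 Related Work

**Confidence-bound analysis.** The deterministic part follows Srinivas et al. (2010), who build on the log-volume argument for linear bandits (Dani et al., 2008). A bounded mean shift is a form of inexact acquisition, treated with relative error by Kim et al. (2025) and with additive error by Yu et al. (2026, Lemma A.4). The shortest bound I know for the sum of posterior variances combines a determinant recursion with concavity of the logarithm. It remains in use (Zheng, 2026), and it appears below in multiplicative form. Carpentier et al. (2020) avoid determinants by a longer eigenvalue argument.

**Sums of Gaussian squares.** The Laplace transform behind Eq. (1) is classical. Laurent & Massart (2000), Birgé (2001) and Hsu et al. (2012) use it for fixed-sample tail bounds of the same shape as Lemma 3 below, the latter two allowing nonzero means. Making such bounds uniform in time through a supermartingale is also standard (Ville, 1939; Howard et al., 2020). I therefore claim no new concentration technique.

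**The original proof.** Three ideas are kept from Anonymous (2027): shrunk least squares cannot increase the residual sum of squares, a supermartingale can be tuned with a deterministic variance bound, and the budgets can be added up using $\sum_{m\le T}m^{-1/2}\le2\sqrt T$.

## 3 Method

This section fixes the idealized CaliBO rule to which the original guarantee applies.

### 3.1 Problem Setting

An objective $f:\mathcal X\to\mathbb R$ is observed through $y_t=f(\mathbf x_t)+\varepsilon_t$ for $t\le T$. The first $n_0$ rounds are a warm start, and $\mathcal I=\{n_0+1,\dots,T\}$. The GP has a fixed kernel $k$ with $\bar k=\sup_{\mathbf x}k(\mathbf x,\mathbf x)\in(0,\infty)$ and noise variance $\sigma_\varepsilon^2>0$. After $t$ observations its mean is $\mu_t$ and its latent variance is

$$\sigma_t^2(\mathbf x)=k(\mathbf x,\mathbf x)-\mathbf k_t(\mathbf x)^\top(K_t+\sigma_\varepsilon^2I)^{-1}\mathbf k_t(\mathbf x)\in[0,\bar k], \tag{2}$$

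where $K_t=[k(\mathbf x_i,\mathbf x_j)]_{i,j\le t}$ and $\mathbf k_t(\mathbf x)=[k(\mathbf x_i,\mathbf x)]_{i\le t}$. Write

$$w_t=\sigma_{t-1}(\mathbf x_t),\qquad \gamma_T=\sup_{\mathbf x_1,\dots,\mathbf x_T}\tfrac12\log\det(I+\sigma_\varepsilon^{-2}K_T),\qquad \Gamma=\frac{2\bar k\,\gamma_T}{\log(1+\bar k/\sigma_\varepsilon^2)}.$$

The CaliBO paper denotes $\Gamma$ by $C_k\gamma_T$.

### 3.2 Calibration and Budget

Let $\Delta_{t-1}$ be the advisor's prediction minus $\mu_{t-1}$. Each round $s\in\mathcal I$ leaves a record consisting of $a_s=\Delta_{s-1}(\mathbf x_s)$ and $r_s=y_s-\mu_{s-1}(\mathbf x_s)$. At round $t$ there are $m=t-n_0-1$ records, and $\sum_{s<t}$ denotes a sum over them.

The coefficient $\hat\theta_{t-1}$ is the minimizer of $Q_t(\theta)=\sum_{s<t}(r_s-\theta a_s)^2$ multiplied by $m/(m+4)$. It is set to zero if $m<5$ or if $\sum_{s<t}a_s^2$ does not exceed a fixed tolerance. Given a fitted noise level $\hat\sigma^2_{\varepsilon,t-1}$, the budget is

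$$c_{t-1}=2\sqrt{\big(Q_t(\hat\theta_{t-1})/m-\hat\sigma^2_{\varepsilon,t-1}\big)_+}\quad\text{for }m\ge5,\qquad c_{t-1}=0\quad\text{for }m<5. \tag{3}$$

### 3.3 Acquisition

Let $q_{t-1}$ be $\hat\theta_{t-1}\Delta_{t-1}$ clipped to $[-c_{t-1},c_{t-1}]$. For $t\in\mathcal I$, the query $\mathbf x_t$ minimizes

$$A_t=\mu_{t-1}+q_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1},\qquad \beta_t=\max\Big(1,\,2\log\frac{|\mathcal C_t|\pi^2t^2}{6\delta}\Big),$$

over a finite pool $\mathcal C_t$. The pool sizes follow a fixed nondecreasing schedule, so $\beta_T=\max_{t\in\mathcal I}\beta_t$ is deterministic. The pool regret is $R_T^{\rm pool}=\sum_{t\in\mathcal I}\big(f(\mathbf x_t)-\min_{\mathcal C_t}f\big)$.

## 4 Theory

The assumptions, including the confidence event $\mathcal E$, are stated in Appendix A.1, and the proofs follow them. Fix $\delta'\in(0,1)$ and put $L=\log(1/\delta')$. With $\zeta_t$ the slack in the noise estimate, define

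$$D(B,u)=2\sqrt{2u(B+T\sigma_\varepsilon^2)L}+2uL,\qquad \Psi(B,u)=4\sqrt{T\big(B+D(B,u)\big)}+2\sum_{t\in\mathcal I}\sqrt{\zeta_t}.$$

**Theorem 1 (Regret and total budget).** *Let Assumptions 1 and 2 hold.*

*(i) On $\mathcal E$, which has probability at least $1-\delta$, and for any realized advice,*

$$R_T^{\rm pool}\;\le\;2\sqrt{\beta_T}\sum_{t\in\mathcal I}w_t+2\sum_{t\in\mathcal I}c_{t-1}\;\le\;2\sqrt{T\beta_T\Gamma}+2\sum_{t\in\mathcal I}c_{t-1}.$$

*(ii) Add Assumption 3 (noise estimate) and Assumption 4 (the null). With probability at least $1-\delta-\delta'$, $\mathcal E$ holds and $\sum_{t\in\mathcal I}c_{t-1}\le\Psi(\Gamma,\bar k+\sigma_\varepsilon^2)$.*

*(iii) Add only Assumption 3. With probability at least $1-\delta-\delta'$, $\mathcal E$ holds and $\sum_{t\in\mathcal I}c_{t-1}\le\Psi(\beta_T\Gamma,\sigma_\varepsilon^2)$.*

**What is recovered.** Part (i) is Theorem 3 of the CaliBO paper. Part (ii) implies the explicit form of its Corollary 10,

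$$\sum_{t\in\mathcal I}c_{t-1}\le4\sqrt{T\Gamma}+2\sum_{t\in\mathcal I}\sqrt{\zeta_t}+4\sqrt{T D_T(\delta')}.$$

Indeed, the square root is subadditive, and that paper's $D_T(\delta')$ is $D(\Gamma,u)$ at $u=\bar k+\sigma_\varepsilon^2$ with the larger term $8uL$ in place of $2uL$. For the rate, the inequality $B+D(B,u)\le(\sqrt B+\sqrt{2uL})^2+\sqrt{8u\sigma_\varepsilon^2TL}$ gives

$$\Psi(B,u)\le4\sqrt{TB}+4(8u\sigma_\varepsilon^2L)^{1/4}\,T^{3/4}+4\sqrt{2uTL}+2\sum_{t\in\mathcal I}\sqrt{\zeta_t}. \tag{4}$$

For fixed $\delta'$, the bound in (ii) is therefore $O(\sqrt{T\gamma_T}+T^{3/4}+\sum_t\sqrt{\zeta_t})$. This is $o(T)$ when $\gamma_T$ and $\sum_t\sqrt{\zeta_t}$ are.

**What holds without the null.** Substituting (iii) and Eq. (4) into (i) gives the following.

**Corollary 2 (Any advisor).** *Under Assumptions 1 to 3, with probability at least $1-\delta-\delta'$,*

$$R_T^{\rm pool}\le10\sqrt{T\beta_T\Gamma}+8\sigma_\varepsilon(8L)^{1/4}\,T^{3/4}+8\sigma_\varepsilon\sqrt{2TL}+4\sum_{t\in\mathcal I}\sqrt{\zeta_t}.$$

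This is the order that the CaliBO paper obtains under the null. Dropping the null multiplies the information-gain term of the budget bound by $\sqrt{\beta_T}$, a factor that the GP-LCB term already contains.

## 5 Discussion and Limitations

**Where the saving comes from.** The right side of Eq. (1) involves only the second moment of a residual. The GP's error can thus be counted as variance, which gives (ii), or as squared bias, which gives (iii). No centering is needed in either case.

**Limitations.** I did not find a proof of part (i) alone that uses fewer ideas than that of Srinivas et al. (2010). The claim of a simpler proof concerns the combined guarantee, for which the CaliBO paper has the only earlier proof I know. As in that paper, the results cover a fixed kernel and the latent width, and do not cover the deployed rule that refits the GP. For informative advice, the confidence event remains an assumption.

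## 6 Conclusion

The CaliBO guarantee follows from the classical confidence-bound argument and one Gaussian integral. Because the integral allows a nonzero mean, the shorter proof also shows that the regret rate does not depend on the zero-usefulness null.

## REFERENCES

Anonymous. CaliBO: Calibrating incremental LLM advice for Bayesian optimization. Under review at ICLR, 2027.

Lucien Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series 36, 2001.

Alexandra Carpentier, Claire Vernade, and Yasin Abbasi-Yadkori. The elliptical potential lemma revisited. *arXiv:2010.10182*, 2020.

Varsha Dani, Thomas P. Hayes, and Sham M. Kakade. Stochastic linear optimization under bandit feedback. In *Conference on Learning Theory*, 2008.

Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17, 2020.

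Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

Hwanwoo Kim, Chong Liu, and Yuxin Chen. Bayesian optimization with inexact acquisition: Is random grid search sufficient? *arXiv:2506.11831*, 2025.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

Niranjan Srinivas, Andreas Krause, Sham M. Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*, 2010.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Zhongwei Yu, Sourabh Roy, Bin Cao, Xue Yan, Anjie Liu, and Jun Wang. Harnessing large language models to compile task-relevant context into Bayesian optimisation. *arXiv:2609.36788*, 2026.

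Yilin Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. *arXiv:2612.11358*, 2026.

## A Theoretical Analysis

### A.1 Assumptions

Let $\mathcal G_t$ be the information available just before $y_t$ is revealed: the earlier observations, together with all advice, pools, random choices and queries through round $t$.

**Assumption 1 (Model).** *The GP updates are exact, with $k$ and $\sigma_\varepsilon^2$ fixed and known. The noise $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2)$ is independent of $(f,\mathcal G_t)$.*

**Assumption 2 (Confidence event).** *The event $\mathcal E$ that $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ on $\mathcal C_t$ for every $t\in\mathcal I$ has probability at least $1-\delta$.*

**Assumption 3 (Noise estimate).** *There are deterministic $\zeta_t\ge0$ with $\hat\sigma^2_{\varepsilon,t-1}\ge\sigma_\varepsilon^2-\zeta_t$ for every $t\in\mathcal I$.*

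**Assumption 4 (Zero-usefulness null).** *For $t\in\mathcal I$, the law of $y_t$ given $\mathcal G_t$ is the GP predictive law $\mathcal N(\mu_{t-1}(\mathbf x_t),\,w_t^2+\sigma_\varepsilon^2)$.*

These are Assumptions 1, 2, 5 and 3 of the CaliBO paper, in the form in which its proofs use them. Its first assumption also prescribes the posterior law of $f$, which is not needed separately here.

### A.2 The Regret Bound

*Proof of Theorem 1(i).* On $\mathcal E$, the bound $|q_{t-1}|\le c_{t-1}$ gives

$$A_t-c_{t-1}\;\le\;f\;\le\;A_t+c_{t-1}+2\sqrt{\beta_t}\,\sigma_{t-1}\qquad\text{on }\mathcal C_t.$$

Since $\mathbf x_t$ minimizes $A_t$, it follows that $f(\mathbf x_t)-\min_{\mathcal C_t}f\le2\sqrt{\beta_t}\,w_t+2c_{t-1}$. Summing proves the first inequality.

By Eq. (2), the Schur complement of $I+\sigma_\varepsilon^{-2}K_{t-1}$ in $I+\sigma_\varepsilon^{-2}K_t$ is $1+w_t^2/\sigma_\varepsilon^2$, so this is the ratio of their determinants. Bernoulli's inequality $(1+x)^p\le1+px$, with $x=\bar k/\sigma_\varepsilon^2$ and $p=w_t^2/\bar k\in[0,1]$, then gives

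$$\Big(1+\frac{\bar k}{\sigma_\varepsilon^2}\Big)^{\sum_{t\le T}w_t^2/\bar k}\le\prod_{t\le T}\Big(1+\frac{w_t^2}{\sigma_\varepsilon^2}\Big)=\det(I+\sigma_\varepsilon^{-2}K_T)\le e^{2\gamma_T}.$$

Hence, on every run,

$$\sum_{t\le T}w_t^2\le\Gamma. \tag{5}$$

Cauchy–Schwarz gives $\sum_{t\in\mathcal I}w_t\le\sqrt{T\Gamma}$, which proves the second inequality. □

### A.3 Sums of Gaussian Squares

The only external probabilistic result used is the maximal inequality of Ville (1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\max_{m\le n}M_m\ge e^L)\le e^{-L}$. It is Markov's inequality applied to the process stopped at its first crossing.

**Lemma 3.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal H_j)_{j\ge0}$. Suppose that, given $\mathcal H_{j-1}$, $X_j$ is Gaussian with any mean and with variance in $(0,u]$. Put $W_m=\sum_{j\le m}\mathbb E[X_j^2\mid\mathcal H_{j-1}]$, and fix constants $H,L>0$. With probability at least $1-e^{-L}$, every $m\le n$ with $W_m\le H$ satisfies*

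$$\sum_{j\le m}X_j^2\le W_m+2\sqrt{2uHL}+2uL.$$

*Proof.* Let $r\sim\mathcal N(g,v)$ with $0<v\le u$, let $\eta>0$, and put $\rho=1+v/\eta$. Completing the square gives $\frac{x^2}{\eta+v}-\frac{(x-g)^2}{v}=\frac{g^2}{\eta}-\frac{(x-\rho g)^2}{\rho v}$. Integrating, and then using $\rho\le e^{v/\eta}$,

$$\mathbb E\exp\frac{r^2}{2(\eta+v)}=\sqrt\rho\,\exp\frac{g^2}{2\eta}\le\exp\frac{v+g^2}{2\eta}.$$

Since $v\le u$, this proves Eq. (1). Applied conditionally, Eq. (1) says that

$$M_m=\exp\Big(\frac{\sum_{j\le m}X_j^2}{2(\eta+u)}-\frac{W_m}{2\eta}\Big)$$

is a supermartingale with $M_0=1$. With probability at least $1-e^{-L}$ it stays below $e^L$, that is,

$$\sum_{j\le m}X_j^2\le W_m+\frac{uW_m}{\eta}+2\eta L+2uL\qquad\text{for all }m\le n.$$

Take the constant $\eta=\sqrt{uH/(2L)}$. When $W_m\le H$, each of the two middle terms is at most $\sqrt{2uHL}$. □

### A.4 The Total Budget

*Proof of Theorem 1(ii) and (iii).* The residual $r_s$ is $\mathcal G_{s+1}$-measurable, and it is conditionally Gaussian in both settings.

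- For (ii), condition on $\mathcal G_s$. By Assumption 4, $r_s\sim\mathcal N(0,\sigma_\varepsilon^2+w_s^2)$. Take $(B,u)=(\Gamma,\bar k+\sigma_\varepsilon^2)$.
- For (iii), condition on $(f,\mathcal G_s)$. By Assumption 1, $r_s\sim\mathcal N\big(f(\mathbf x_s)-\mu_{s-1}(\mathbf x_s),\sigma_\varepsilon^2\big)$, and on $\mathcal E$ the squared mean is at most $\beta_Tw_s^2$. Take $(B,u)=(\beta_T\Gamma,\sigma_\varepsilon^2)$.

Apply Lemma 3 to $X_j=r_{n_0+j}$, for $1\le j<T-n_0$, with $H=B+T\sigma_\varepsilon^2$. On $\mathcal E$, Eq. (5) gives $W_m\le m\sigma_\varepsilon^2+B\le H$ for every $m$. Write $D=D(B,u)$. With probability at least $1-\delta-\delta'$, therefore, $\mathcal E$ holds and every $t\in\mathcal I$ satisfies

$$Q_t(\hat\theta_{t-1})\le Q_t(0)=\sum_{s<t}r_s^2\le m\sigma_\varepsilon^2+B+D,\qquad m=t-n_0-1.$$

The first inequality holds because $Q_t$ is convex and $\hat\theta_{t-1}$ lies between $0$ and a minimizer of $Q_t$. For $m\ge5$, Eq. (3) and Assumption 3 now give

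$$c_{t-1}\le2\sqrt{(B+D)/m+\zeta_t}\le2\sqrt{(B+D)/m}+2\sqrt{\zeta_t}.$$

The earlier budgets are zero, and each value of $m$ occurs at most once. Summing with $\sum_{m=1}^Tm^{-1/2}\le2\sqrt T$ yields $\sum_{t\in\mathcal I}c_{t-1}\le\Psi(B,u)$. □
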